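# Insuring a Risk Averse Seller in Dominant Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Eső and Futó showed that a seller facing risk neutral buyers can collect Myerson's optimal expected revenue with certainty, using a Bayesian incentive compatible mechanism. We ask what fraction of this revenue is lost if truth-telling must be a dominant strategy. As in their result, values are independent, participation is interim, and money may flow in either direction. Our buyers are single parameter and have finitely supported values.

We first consider a matroid $M$ without loops on $n\ge3$ risk neutral buyers. We add fair side bets to Myerson's auction so that its revenue never falls more than $108\,\beta(M)2^{-n}\rho$ below the optimal expected revenue. Here $\beta(M)$ is Crapo's beta invariant, and $\rho$ is the largest monopoly revenue of one buyer. For every such matroid, the worst case over distributions matches this bound up to a constant factor, even if the allocation rule may be changed. So the worst-case fraction lost is $\Theta(2^{-n})$ for a single item, and it is zero exactly for disconnected matroids.

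We next give a poly-time deterministic $k$-unit auction whose revenue is constant and is at least a $1-O(1/(n\sqrt k))$ fraction of the optimum. Only two buyers take bets, and the others may be arbitrarily risk averse. Together with our lower bound, these results show that the loss for the worst $k$ is $\Theta(n^{-3/2})$. For the worst downward-closed constraint it is $\Theta(1/n)$. Each guarantee gives the same approximation to the optimal Bayesian mechanism for every concave seller utility $\mathbf U$ with $\mathbf U(0)=0$.

## 1 Introduction

A risk averse seller maximizes the expectation of a concave function $\mathbf U$ of his revenue. When the buyers are risk neutral, Eső and Futó [8] solve his problem completely. They rearrange the payments of Myerson's auction [17] so that its expected revenue $\mathrm{Rev}^*$ is collected in every realization. Their mechanism is Bayesian incentive compatible (BIC), so a buyer's reason to bid truthfully depends on his beliefs and on his attitude to risk.

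Dominant strategy incentive compatible (DSIC) mechanisms avoid this dependence. They have been studied for risk averse sellers by Sundararajan and Yan [19] and by Bhalgat, Chakraborty and Khanna [2]. The latter approximate the optimal DSIC multi-unit auction within $1-1/e-\epsilon$. They also show by an example that their benchmark can be arbitrarily far below the BIC optimum, and they attribute this to the inability of DSIC mechanisms to pass risk to the buyers.

**Truthfulness or Participation:** The two sides of that comparison differ in a second way. In the DSIC benchmark of [2], a buyer who loses pays nothing. The mechanism of [8] only promises each buyer a non-negative payoff in expectation over the other bids, which is *interim individual rationality* (interim IR). In fact, the better mechanism in the example of [2] is itself DSIC: one buyer faces a posted price, and the other, whose bid is ignored, insures the sale.

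This leaves a basic question. *Under the same participation constraint, how much do dominant strategies cost a risk averse seller?*

Call the smallest revenue that a mechanism can produce its *sure revenue*. Call the fraction by which this falls short of $\mathrm{Rev}^*$ its *loss*. Excluding one buyer and making him the insurer gives loss at most $1/n$. This is the residual claimant idea of [11, 9]. One can do much better by letting buyers insure each other while they compete.

*Example.* There are three buyers and one item. Each value $X_i$ is $1$ with probability $\epsilon$ and $0$ otherwise. Offer the item at price $1$. In addition, charge buyer $i$ a fee of $\epsilon(1-\epsilon)$ and pay him $X_{i+1}(1-X_{i+2})$, with indices modulo $3$. This bet is fair and does not depend on his own bid. The revenue becomes $3\epsilon(1-\epsilon)+X_1X_2X_3$, which is never below $\mathrm{Rev}^*-\epsilon^3$. Excluding a buyer would lose about a third of $\mathrm{Rev}^*$.

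Table 1 lists our bounds.

| Feasibility constraint | Loss of the best DSIC mechanism, for the worst distributions | Source |
|---|---|---|
| One item, two buyers | $1/2$ | Lemma 2.2, Theorem 3 |
| One item | $\Theta(2^{-n})$ | Theorems 1, 3 |
| Matroid of rank $r$, IID buyers | $\Theta(\beta/(r2^n))$ | Theorems 1, 3 |
| Matroid of rank $r$ | between $\beta/(r2^n)$ and $108\beta/2^n$ | Theorems 1, 3 |
| $k\le n/2$ units, only two buyers bet | $\Theta(1/(n\sqrt k))$ | Theorems 2, 3 |
| $k$ units, worst $k$ | $\Theta(n^{-3/2})$ | Theorems 1, 2, 3 |
| Worst downward-closed constraint | $\Theta(1/n)$ | Lemma 2.2, Theorem 4 |

*Table 1: Values are independent and finitely supported, mechanisms are interim IR, and buyers who bet are risk neutral. The matroid rows assume $n\ge3$ and no loops. The lower bounds also hold for truthful-in-expectation mechanisms.*

**Risk Neutral Buyers, Matroid Constraint:** Our first result keeps Myerson's allocation and only adds bets. The risk that cannot be insured depends on the matroid through one classical number, the beta invariant [5]. Measured in units of the largest single-buyer monopoly revenue, the worst-case shortfall is $\Theta(\beta2^{-n})$ for every matroid without loops on $n\ge3$ buyers. For $k$ units, $\beta=\binom{n-2}{k-1}$, so the loss is exponentially small whenever $k/n$ is bounded away from $1/2$.

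The closest earlier work concerns returning VCG payments to the bidders [1, 4]. Guo and Conitzer [12] and Moulin [16] found worst-case optimal rebates for identical units, and [13] finds rebates that are optimal in expectation among those linear in the sorted bids. Charging each buyer his expected rebate turns a rebate scheme into insurance. Exponentially small losses for the symmetric VCG auction are therefore implicit in this work. Long, Mishra and Sharma [15] obtain exact budget balance with exponentially small welfare loss for one item.

Those results treat the buyers symmetrically and measure welfare. In Myerson's auction, each buyer has his own price schedule, which may span arbitrarily many scales. We handle such schedules and all matroids, and our lower bound ranges over all allocation rules.

**Two Insurers, Multi-Unit Auctions:** The bets in our first result involve every buyer and may be exponentially large in $n$. Our second mechanism has neither drawback. Two buyers stake at most $k$ times the largest value, the others face ordinary prices, and the revenue is constant. Its loss is $O(1/(n\sqrt k))$. This is optimal for two insurers when $k\le n/2$, and optimal among all DSIC mechanisms when $k=\lfloor n/2\rfloor$.

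The mechanism divides the market in two and uses each side to absorb the other's payments. That idea appears in [14], with quotas fixed in advance. Our quotas respond to all bids but two. For comparison, the rate $1/n$ of the residual claimant is optimal for deterministic neutral budget-balanced mechanisms in general quasi-linear domains [18]. Constant revenue with non-negative payments is obtained in [3] for IID regular buyers, but with a BIC mechanism. The opposite problem, insuring the buyers, is solved in [6].

### 1.1 Overview of Techniques

Bets can remove from the revenue any function that ignores at least one bid. We therefore study the revenue modulo sums of such functions. This viewpoint underlies the alternating-sum test for budget balance [20]. In the quotient, Myerson's revenue is $\pm\beta$ times an expression that does not involve the matroid (Lemma 3.1). That expression is a combination of products of $n$ indicators, one per buyer. Each product can be exchanged for the indicator of an event of probability $O(2^{-n})$.

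The main difficulty is to add up these terms without losing a factor that depends on $n$ or on the number of prices. We expand low prices and high prices in two different ways, and bound both expansions with one potential function.

For the second mechanism, we show that dividing the market misallocates at most one unit at any level of virtual value. It does so only when an insurer's bid crosses that level and his side has no slack. For a random division, we bound the probability of this event by a sum of covariances.

The lower bounds evaluate a mechanism under a correlated distribution that no bet can distinguish from the prior. Auctions under such distributions are studied for their own sake in [10].

**Organization:** Section 2 sets up the model. Sections 3 and 4 present the two mechanisms, and Section 5 proves the lower bounds. Appendix A has the computational details, and Appendix B treats downward-closed constraints.

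## 2 Preliminaries

**Single Parameter Auctions:** There are $n\ge2$ buyers. Their values $v_i\ge0$ are independent, with known distributions of finite support, and bids come from these supports. The sets of buyers that can be served form a downward-closed family. Let $r(S)$ be the size of a largest feasible subset of $S$, and put

$$c=\sum_{S\subseteq[n]}(-1)^{n-|S|}r(S),\qquad \beta=|c|.$$

For a matroid, $\beta$ is Crapo's invariant. He proved that for $n\ge2$ it is zero if and only if the matroid is disconnected [5]. All our matroids have no loops, that is, every singleton is feasible.

In a $k$-unit auction, $1\le k\le n$ and $r(S)=\min\{k,|S|\}$. The second difference of $\min\{k,\cdot\}$ is $-1$ at $k-1$ and zero elsewhere, so $\beta=\binom{n-2}{k-1}$.

**Truthfulness and Participation:** A buyer's payoff is the value he receives minus his payment, which may be negative. A mechanism is DSIC if truth-telling maximizes the payoff for all other bids and all random bits. It is *truthful in expectation* (TIE) if this holds for all other bids, in expectation over the random bits.

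A mechanism is *ex post IR* for a buyer if his truthful payoff is never negative. It is *interim IR* if each buyer's expected truthful payoff is non-negative given any value of his own. All mechanisms below are interim IR. The ones we construct are deterministic and DSIC, so they are truthful for buyers with any non-decreasing utility. Risk neutrality is used only for the participation of buyers who bet.

**Revenue, Utility and Loss:** Let $\mathrm{Rev}^*>0$ be the largest expected revenue of a BIC mechanism with risk neutral buyers, and let

$$\rho=\max_{i,p}\ p\Pr[v_i\ge p].$$

A mechanism has loss at most $\alpha$ if its revenue is always at least $(1-\alpha)\mathrm{Rev}^*$.

The seller's utility $\mathbf U:\mathbb R\to\mathbb R$ is non-decreasing and concave, with $\mathbf U(0)=0$. By Jensen's inequality, no BIC mechanism has expected utility above $\mathbf U(\mathrm{Rev}^*)$. The construction of [8] attains this value. If $\pi_i(v_i)$ is buyer $i$'s interim payment in Myerson's auction, charge him $\pi_i(v_i)-\pi_{i+1}(v_{i+1})+\mathbf E\pi_{i+1}$, with indices modulo $n$.

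For $0\le\alpha\le1$, concavity gives $\mathbf U((1-\alpha)\mathrm{Rev}^*)\ge(1-\alpha)\mathbf U(\mathrm{Rev}^*)$. So a mechanism with loss $\alpha$ is a $(1-\alpha)$-approximation to the optimal BIC mechanism for all such $\mathbf U$ at once.

**Side Bets:** For functions $f,g$ of the valuation vector, write $f\equiv g$ if $f-g=\sum_i h_i(v_{-i})$ for some functions $h_i$.

**Lemma 2.1** *Let $R$ be the revenue of a deterministic DSIC, ex post IR mechanism. If $R\equiv w$, there is a deterministic DSIC, interim IR mechanism with the same allocation and with revenue $\mathbf ER-\mathbf Ew+w$.*

**Proof:** Write $R-w=\sum_i h_i(v_{-i})$, and charge buyer $i$ the additional amount $\mathbf Eh_i-h_i(v_{-i})$. This does not depend on his bid, and by independence it has mean zero given $v_i$. The new revenue is $R+\mathbf E(R-w)-(R-w)$. ∎

**Lemma 2.2** *For every downward-closed constraint, some deterministic DSIC mechanism has loss at most $1/n$.*

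**Proof:** Myerson's auction is deterministic, DSIC and ex post IR, and some buyer $j$ pays at most $\mathrm{Rev}^*/n$ in expectation. Replace his bid by the constant that maximizes the expected payment of the others, and neither serve nor charge him. The revenue has mean at least $(1-1/n)\mathrm{Rev}^*$ and does not depend on $v_j$. Apply Lemma 2.1 with $w=0$. ∎

**Myerson's Auction:** For each buyer, take the upper concave envelope of the origin and the points $(\Pr[v_i\ge p],\ p\Pr[v_i\ge p])$, with $p$ in his support. List the edges of positive slope of all the envelopes in order of non-increasing slope. The $t$-th edge, called *step* $t$, has owner $o(t)$, width $\delta_t$ and slope $\varphi_t$. There are $T$ steps, and we set $\varphi_{T+1}=0$.

Let $P_i(t)$ and $q_i(t)=\Pr[v_i\ge P_i(t)]$ be the price and sale probability at the right end of buyer $i$'s last edge among the first $t$. Before his first edge, $P_i(t)$ is a constant above all values and $q_i(t)=0$. Thus $P_i$ falls and $q_i$ rises only at steps owned by $i$, and

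$$P_i(t)q_i(t)=\sum_{s\le t,\ o(s)=i}\varphi_s\delta_s\quad\text{is non-decreasing in $t$ and at most }\rho. \tag{1}$$

Let $X_i(t)=\mathbf 1[v_i\ge P_i(t)]$ and $S(t)=\{i:X_i(t)=1\}$. Buyer $i$ *arrives* at the step at which he joins $S(t)$, if there is one. Only $o(t)$ can arrive at step $t$.

A *threshold mechanism* offers each buyer $i$ the price $P_i(\theta_i)$, where $\theta_i\in\{0,\dots,T\}$ depends only on $v_{-i}$. It is DSIC and ex post IR. By (1), a buyer's expected payment equals the expected slope of his arrival step, counted when he is served. Summation by parts then shows that the expected revenue is

$$\sum_{t=1}^T(\varphi_t-\varphi_{t+1})\,\mathbf E\big[\text{number of served buyers in }S(t)\big]. \tag{2}$$

The slopes are the ironed virtual values. Myerson's theorem ([17]; see [7] for finite supports) says that $\mathrm{Rev}^*$ is the expected maximum total ironed virtual value of a feasible set. In a matroid, the maximum is attained by serving buyers greedily as they arrive. Hence

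$$\mathrm{Rev}^*=\sum_{t=1}^T(\varphi_t-\varphi_{t+1})\,\mathbf E\,r(S(t)). \tag{3}$$

## 3 Risk Neutral Buyers: Side Bets for Matroid Auctions

This section leaves Myerson's allocation unchanged and insures its revenue.

**Theorem 1** *Consider a matroid without loops on $n\ge3$ risk neutral buyers with independent, finitely supported values. There is a deterministic DSIC, interim IR mechanism with Myerson's allocation whose sure revenue is at least*

$$\mathrm{Rev}^*-\frac{36n}{n-2}\,\beta\,2^{-n}\rho\ \ge\ \mathrm{Rev}^*-108\,\beta\,2^{-n}\rho .$$

*For $k$-unit auctions it is computable in polynomial time.*

We first identify the revenue up to the relation $\equiv$ (Section 3.1). We then replace it by an equivalent non-negative function of small mean (Section 3.2).

### 3.1 The Part of the Revenue That Cannot Be Insured

Let $Z(t)=\prod_jX_j(t)$ indicate that every buyer has arrived by step $t$, and let $\Delta(t)=Z(t)-Z(t-1)$. For any price paths $Q=(Q_i(t))$ in which $Q_i$ changes only at steps owned by $i$, define

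$$\Lambda(Q)=Z(T)\sum_iQ_i(T)-\sum_{t=1}^T\Delta(t)\sum_{i\ne o(t)}Q_i(t). \tag{4}$$

This is linear in $Q$. Since $Z(0)=0$, telescoping $Z(t)\sum_iQ_i(t)$ gives a second form:

$$\Lambda(Q)=\sum_{t=1}^T\Big[Q_{o(t)}(t)\,\Delta(t)-\big(Q_{o(t)}(t-1)-Q_{o(t)}(t)\big)Z(t-1)\Big]. \tag{5}$$

**Lemma 3.1** *The revenue $R$ of Myerson's auction satisfies $R\equiv c\,\Lambda(P)$.*

**Proof:** Let $g_i(t)=r(S(t)\cup\{i\})-r(S(t)\setminus\{i\})$. It depends only on $v_{-i}$, equals $1$ at $t=0$, and is non-increasing in $t$ by submodularity. The greedy rule serves a buyer $i$ who arrives at step $t$ exactly when $g_i(t)=1$. So his threshold $\theta_i$ is the last $t$ with $g_i(t)=1$, and he pays

$$P_i(T)X_i(T)g_i(T)+\sum_{t=1}^TP_i(t-1)X_i(t-1)\big(g_i(t-1)-g_i(t)\big). \tag{6}$$

Expand $g_i(t)$ as a multilinear polynomial in the variables $X_j(t)$, $j\ne i$. The coefficient of the product of all $n-1$ variables is

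$$\sum_{S\subseteq[n]\setminus\{i\}}(-1)^{n-1-|S|}\big(r(S\cup\{i\})-r(S)\big)=c,$$

whatever $i$ is. Every other monomial omits some buyer $j\neq i$, and it still does so after multiplication by $X_i(t)$. Therefore $X_i(t)g_i(t)\equiv cZ(t)$.

The first term of (6) is thus equivalent to $cP_i(T)Z(T)$. A term of the sum with $o(t)=i$ is zero, since $g_i$ does not change at that step. If $o(t)\ne i$, then $P_i$ and $X_i$ do not change, and the term is equivalent to $-cP_i(t)\Delta(t)$. Summing over $i$ gives $c$ times (4) with $Q=P$. ∎

### 3.2 Moving the Risk to Rare Events

Let $\|f\|$ be the least $\gamma$ such that each of $f$ and $-f$ is equivalent to a non-negative function of mean at most $\gamma$. This is the value of a linear program, which is feasible because constants are equivalent to zero. It satisfies $\|f+g\|\le\|f\|+\|g\|$ and $\|\lambda f\|=|\lambda|\,\|f\|$. The main estimate, proved in Section 3.3, is the following.

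**Lemma 3.2** *For $n\ge3$, $\ \|\Lambda(P)\|\le\dfrac{36n}{n-2}\,2^{-n}\rho$.*

**Proof of Theorem 1.** By Lemmas 3.1 and 3.2, $R\equiv w$ for some $w\ge0$ with $\mathbf Ew\le\frac{36n}{n-2}\beta2^{-n}\rho$. Lemma 2.1 gives a mechanism with revenue $\mathrm{Rev}^*-\mathbf Ew+w\ge\mathrm{Rev}^*-\mathbf Ew$. Appendix A computes the bets for $k$-unit auctions. ∎

### 3.3 Proof of Lemma 3.2

We need a bound for a single product of indicators, and a way to sum such bounds over the steps.

**Lemma 3.3** *For each $j$, let $Y_j\in\{0,1\}$ be a function of $v_j$ with mean $y_j$. For any buyer $l$,*

$$\Big\|\prod_jY_j\Big\|\le\prod_{j\ne l}\min\{y_j,1-y_j\}.$$

**Proof:** Replacing the factor $Y_j$ by $1-Y_j$ negates the product up to $\equiv$, because the sum of the two products does not depend on $v_j$. For each $j\ne l$, use whichever of $Y_j$ and $1-Y_j$ has the smaller mean. Then choose between $Y_l$ and $1-Y_l$ to obtain the required sign. The resulting product is non-negative, and by independence its mean is at most the stated bound. ∎

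Put $m_j(t)=2\min\{q_j(t),1-q_j(t)\}\in[0,1]$ and $\tilde m_j(t)=(1+m_j(t))/2$.

**Lemma 3.4** *For every set $J$ of buyers,*

$$\sum_{t:\,o(t)\in J}\delta_t\prod_{j\in J\setminus\{o(t)\}}\tilde m_j(t)\le2 .$$

**Proof:** Let $u_j=\min\{1,\frac12+q_j\}$ and $d_j=\min\{1,\frac32-q_j\}$. Then $u_j$ is non-decreasing in $t$ and $d_j$ is non-increasing. Both are at least $\tilde m_j$, and $u_j-d_j=q_j-\frac12$.

The potential $\Phi=\prod_{j\in J}u_j-\prod_{j\in J}d_j$ stays in $[-1,1]$. At a step owned by $o\in J$, the rise of $u_o$ and the fall of $d_o$ add up to $\delta_t$. So $\Phi$ grows by at least $\delta_t\prod_{j\in J\setminus\{o\}}\tilde m_j(t)$. At other steps it does not change. ∎

**Low and High Prices:** Write $P=P^{\rm lo}+P^{\rm hi}$, where $P^{\rm lo}_i(t)=\min\{P_i(t),2\rho\}$. We expand $\Lambda(P^{\rm lo})$ by (5) and $\Lambda(P^{\rm hi})$ by (4). Two consequences of (1) control the coefficients.

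First, $q_iP_i^{\rm lo}=\min\{q_iP_i,\,2\rho q_i\}$ is non-decreasing in $t$. For $o=o(t)$, this gives

$$0\le q_o(t-1)\big(P^{\rm lo}_o(t-1)-P^{\rm lo}_o(t)\big)\le\delta_tP_o^{\rm lo}(t)\le2\rho\,\delta_t. \tag{7}$$

Second, at every step,

$$P_i^{\rm hi}m_i\le2\rho(1-m_i). \tag{8}$$

This is trivial if $P_i\le2\rho$. Otherwise $q_i<\frac12$, so $m_i=2q_i$, and the left side is $2P_iq_i-2\rho m_i\le2\rho-2\rho m_i$.

**One Step:** Fix $t$, write $o=o(t)$, and evaluate all $m_j$ at $t$. Let $L_t$ be the norm of the $t$-th term of (5) for $P^{\rm lo}$. For $i\ne o$, let $H_{t,i}=P_i^{\rm hi}(t)\|\Delta(t)\|$.

We have $\Delta(t)=(X_o(t)-X_o(t-1))\prod_{j\ne o}X_j(t)$, and the first factor is an indicator of mean $\delta_t$. For any $l\ne o$, Lemma 3.3 gives

$$\|\Delta(t)\|\le2^{2-n}\delta_t\prod_{j\ne o,l}m_j,\qquad \|Z(t-1)\|\le2^{2-n}q_o(t-1)\prod_{j\ne o,l}m_j .$$

By (7) and (8),

$$L_t\le2^{4-n}\rho\,\delta_t\prod_{j\ne o,l}m_j,\qquad H_{t,i}\le2^{4-n}\rho\,\delta_t\,\frac{1-m_i}2\prod_{j\ne o,l,i}m_j\quad(i\ne o,l).$$

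Since $\tilde m_j=m_j+\frac{1-m_j}2$, these products are distinct terms in the expansion of $\prod_{j\ne o,l}\tilde m_j$. All terms of that expansion are non-negative, so

$$L_t+\sum_{i\ne o,l}H_{t,i}\le2^{4-n}\rho\,\delta_t\prod_{j\ne o,l}\tilde m_j. \tag{9}$$

**All Steps:** Sum (9) over all $l\ne o(t)$. Each $L_t$ and each $H_{t,i}$ is counted at least $n-2$ times. Now sum over $t$, and for each $l$ apply Lemma 3.4 with $J=[n]\setminus\{l\}$. We get

$$\sum_t\Big(L_t+\sum_{i\ne o(t)}H_{t,i}\Big)\le\frac{32n}{n-2}\,2^{-n}\rho .$$

Only the first term of (4) for $P^{\rm hi}$ remains. For any $l$, Lemma 3.3 and (8) at step $T$ give

$$\sum_{i\ne l}P_i^{\rm hi}(T)\|Z(T)\|\le2^{2-n}\rho\sum_{i\ne l}(1-m_i)\prod_{j\ne i,l}m_j\le2^{2-n}\rho .$$

The last sum is at most $1$ because it is the probability of exactly one failure among independent trials with success probabilities $m_j$. Summing over $l$ shows that the remaining term has norm at most $\frac{4n}{n-1}2^{-n}\rho$. Adding the two bounds proves Lemma 3.2. ∎

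## 4 Two Insurers: Constant Revenue for Multi-Unit Auctions

For $k$ near $n/2$, the quantity $\beta2^{-n}$ is of order $n^{-1/2}$, and Theorem 1 is weak if one buyer accounts for much of the revenue. We now change the allocation slightly to remove the dependence on $\rho$.

**Theorem 2** *For every $k$-unit auction with independent, finitely supported values, there is a poly-time computable deterministic DSIC mechanism whose revenue is the same in every realization and is at least*

$$\Big(1-\frac{61}{n\sqrt k}\Big)\mathrm{Rev}^*.$$

*Two buyers, selected by the algorithm and assumed risk neutral, take fair bets of size at most $k$ times the largest value. The mechanism is interim IR for these two and ex post IR for all the others.*

**Overall Idea:** Divide the buyers into two sides, with one insurer on each. If the payments on each side ignore the bid of the opposite insurer, that insurer can absorb them. So the number of units given to each side must not depend on the insurers' bids. It may depend on all the other bids, and this lets the allocation track Myerson's closely.

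**The Mechanism:** The parameters are two insurers $a\ne b$, a partition $(A,B)$ of the buyers with $a\in A$ and $b\in B$, and default values for $a$ and $b$. Given a valuation vector, rank the buyers by arrival step, and place those who never arrive last, in order of index.

1. Obtain $v'$ from the bids $v$ by replacing $v_a$ and $v_b$ with their defaults. Let $k_A$ and $k_B$ count the members of $A$ and $B$ among the first $k$ buyers in the ranking for $v'$.
2. Serve a buyer in $A$ if, under $v$, he arrives and is among the first $k_A$ members of $A$. Do the same in $B$ with $k_B$.
3. Charge threshold prices. Let $R_A$ and $R_B$ be the totals collected on the two sides.
4. Charge $b$ an additional $\mathbf ER_A-R_A$, and charge $a$ an additional $\mathbf ER_B-R_B$.

At most $k_A+k_B=k$ units are sold. If a buyer in $A$ arrives earlier, then $k_A$ does not decrease and his position within $A$ does not get worse. The same holds in $B$. So items 1–3 define a threshold mechanism.

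The allocation in $A$ does not depend on $v_b$, and hence neither does $R_A$. Likewise, $R_B$ does not depend on $v_a$. Item 4 therefore consists of side bets as in Lemma 2.1, and the revenue is the constant $\mathbf ER_A+\mathbf ER_B$.

**Choice of Parameters:** Choose the ordered pair $(a,b)$ uniformly. Place every other buyer in $A$ or $B$ by an independent fair coin. Draw the defaults independently from the distributions of $v_a$ and $v_b$.

Fix a step $t$, and let $N=|S(t)|$, $N_A=|S(t)\cap A|$ and $N_B=|S(t)\cap B|$. Myerson's auction serves $\min\{k,N\}$ buyers of $S(t)$. Our mechanism serves

$$D=\min\{k,N\}-\min\{k_A,N_A\}-\min\{k_B,N_B\}$$

fewer.

**Lemma 4.1** *For every step $t$, $\ \mathbf ED\le\dfrac{61}{n\sqrt k}\,\mathbf E\min\{k,N\}$, where the expectation is over values and parameters.*

By (2) and (3), Lemma 4.1 bounds the average loss over the parameters by $61/(n\sqrt k)$. Appendix A finds parameters that do at least as well as the average. This gives Theorem 2, and it remains to prove the lemma.

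**Proof of Lemma 4.1.** We omit the argument $t$, and mark quantities computed from $v'$ with a prime. Let $W$ be the symmetric difference between $S'$ and the set of the first $k$ buyers under $v'$. Both sets are prefixes of the same ranking, so $|W|=|N'-k|$. We first show that

$$D\le\mathbf 1[W\cap A=\emptyset,\ X_a\ne X_a']+\mathbf 1[W\cap B=\emptyset,\ X_b\ne X_b']. \tag{10}$$

Put $e_A=N_A-k_A$ and $e_B=N_B-k_B$. Then

$$D=\min\{0,e_A+e_B\}-\min\{0,e_A\}-\min\{0,e_B\}.$$

This is zero unless $e_Ae_B<0$, in which case it is $\min\{|e_A|,|e_B|\}$.

Under $v'$, one of the two prefixes contains the other, so $(e'_A,e'_B)=\pm(|W\cap A|,|W\cap B|)$. Also $e_A-e_A'=X_a-X_a'$ and $e_B-e_B'=X_b-X_b'$. If $e_Ae_B<0$, one of the two numbers, say $e_A$, has sign strictly opposite to the common sign $\pm$. This forces $e_A'=0$, $X_a\ne X_a'$ and $|e_A|=1$, which proves (10).

The set $W$ is determined by $a$, $b$ and $v'$. Given these and $v$, the coins make $W\cap A$ empty with probability at most $2^{1-|W|}$. Given $a$ and $b$, each of the two ways to have $X_a\ne X'_a$ has probability $q_a(1-q_a)$. The count $N'-X_a'$ is independent of $(X_a,X_a')$ and is distributed as $N-X_a$. The same holds with the sides exchanged. Hence (10) gives

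$$\mathbf ED\le\frac4n\sum_{j\ge1}\omega_jC_j, \tag{11}$$

where

$$\omega_j=2^{-|j-1-k|}+2^{-|j-k|},\qquad C_j=\sum_iq_i(1-q_i)\Pr[N-X_i=j-1].$$

The $i$-th term of $C_j$ is the covariance of $X_i$ with $\mathbf 1[N\ge j]$. So $C_j=\mathrm{Cov}(N,\mathbf 1[N\ge j])$.

Let $\mu=\mathbf EN>0$. We have $\mathrm{Var}\,N\le\mu$, and $\Pr[N\ge j]\le\mu/j$ by Markov's inequality. Moreover,

$$\Pr[N<j]\le j\,\mathbf E\frac1{N+1}=j\int_0^1\mathbf Ez^N\,dz\le j\int_0^1e^{-\mu(1-z)}\,dz\le\frac j\mu .$$

By Cauchy–Schwarz, $C_j^2\le\mu\min\{\mu/j,\,j/\mu\}$. Therefore

$$C_j\le\frac{\min\{\mu,j\}}{\sqrt j}\le\frac{\min\{\mu,k\}}{\sqrt k}\sqrt{\max\{j/k,\,k/j\}}\le\frac{\min\{\mu,k\}}{\sqrt k}\sqrt{1+|j-k|}.$$

Over all integers $j$, we have $\sum\omega_j=6$ and $\sum\omega_j(1+|j-k|)=15$. By Cauchy–Schwarz again, $\sum\omega_j\sqrt{1+|j-k|}\le\sqrt{90}$. So (11) is at most $4\sqrt{90}\,\min\{\mu,k\}/(n\sqrt k)$.

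Finally,

$$\mathbf E\min\{k,N\}\ge k\,\mathbf E\big[1-(1-1/k)^N\big]\ge k(1-e^{-\mu/k})\ge(1-1/e)\min\{\mu,k\},$$

and $4\sqrt{90}/(1-1/e)<61$. ∎

## 5 Risk Neutral Buyers: Lower Bounds

The bounds in this section allow any allocation rule and any randomization.

**Theorem 3** *The following hold for every TIE, interim IR mechanism with risk neutral buyers.*

*(a) Take any downward-closed constraint, with values IID uniform on $\{0,2\}$, so that $\rho=1$ and $\mathrm{Rev}^*\le2r([n])$. The sure revenue is at most $\mathrm{Rev}^*-2\beta2^{-n}$. For $\mathbf U(x)=\min\{x,\mathrm{Rev}^*\}$, the expected utility is at most $\mathrm{Rev}^*-\beta2^{-n}$, while the optimal BIC mechanism has utility $\mathrm{Rev}^*$.*

*(b) Take a $k$-unit auction with IID values that are $1$ with probability $p\in(0,1)$ and $0$ otherwise. If the mechanism is ex post IR for all but two designated buyers, its sure revenue is at most*

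$$\mathrm{Rev}^*-p(1-p)\Pr[\mathrm{Bin}(n-2,p)=k-1].$$

**Proof:** In both parts the values lie in $\{0,z\}$. Let $S$ be the set of buyers with value $z$. Selling at price $z$ to a largest feasible subset of $S$ is DSIC and extracts the whole surplus. So $\mathrm{Rev}^*=z\,\mathbf Er(S)$.

Let $h_i(v_{-i})$ be buyer $i$'s payoff when his value and bid are $0$, averaged over the random bits. A buyer of value $z$ obtains at least this much by bidding $0$. By TIE, his truthful payoff is also at least $h_i(v_{-i})$. Revenue is welfare minus payoffs, so the revenue at $v$, averaged over the random bits, is at most

$$z\,r(S)-\sum_ih_i(v_{-i}).$$

Consequently, under any distribution $\pi$ on valuation vectors with $\mathbf E_\pi h_i\ge0$ for all $i$, the expected revenue is at most $z\,\mathbf E_\pi r(S)$. The same bound applies to the sure revenue.

By interim IR, $\mathbf E_\pi h_i\ge0$ whenever $v_{-i}$ has its prior distribution under $\pi$. If the mechanism is ex post IR for $i$, then $h_i\ge0$ everywhere, and the condition holds for every $\pi$.

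For (a), let $\pi$ be the prior conditioned on the parity of $|S|$. Every $v_{-i}$ remains uniform. The two parities give $\mathbf E_\pi r(S)=\mathbf Er(S)\pm\beta2^{-n}$, and we choose the one with the minus sign. This proves the bound on sure revenue. The chosen parity has prior probability $1/2$, and on the other parity $\mathbf U\le\mathrm{Rev}^*$. This proves the bound on utility.

For (b), let $a$ and $b$ be the designated buyers. Under $\pi$, set $v_a=v_b$ and keep all other values independent, with the prior marginals. Then $v_{-a}$ and $v_{-b}$ have their prior distributions.

Compared with the prior, the outcomes $(0,0)$ and $(1,1)$ for $(v_a,v_b)$ each gain probability $p(1-p)$. The two mixed outcomes each lose that much. The second difference of $\min\{k,\cdot\}$ is $-1$ at $k-1$ and zero elsewhere. So $\mathbf Er(S)$ falls by the stated amount. ∎

**The Entries of Table 1:**

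- *Matroids.* Write $r$ for the rank. Part (a) gives loss at least $\beta/(r2^n)$. Since $\rho\le\mathrm{Rev}^*$, Theorem 1 gives loss at most $108\beta/2^n$. For IID buyers, offering the monopoly price to a basis shows that $r\rho\le\mathrm{Rev}^*$, so the bounds match up to a constant. A single item has $\beta=r=1$. By Crapo's theorem, zero loss is possible for all distributions exactly when the matroid is disconnected.

- *Worst $k$.* For $k\ge n/4$, Theorem 2 gives loss at most $122\,n^{-3/2}$. For $k<n/4$, Theorem 1 gives exponentially small loss. For $k=\lfloor n/2\rfloor$ we have $\beta=\Theta(2^n/\sqrt n)$, and part (a) gives loss $\Omega(n^{-3/2})$.

- *Two insurers.* For $k\le n/2$, use part (b) with $p=k/n$. Then $k-1$ is a mode of $\mathrm{Bin}(n-2,p)$, whose variance is at most $k$. By Chebyshev's inequality, the mode has probability $\Omega(1/\sqrt k)$. Since $\mathrm{Rev}^*\le k$, the loss is $\Omega(1/(n\sqrt k))$.

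- *Two buyers.* For $n=2$ and $k=1$, part (b) covers every mechanism. It gives loss at least $(1-p)/(2-p)$, which tends to $1/2$ as $p\to0$. This matches Lemma 2.2.

Two questions remain open. For a given matroid and non-identical buyers, our bounds on the fractional loss differ by a factor $O(r)$. We also do not treat the case in which every buyer is risk averse, so that the bets must carry a premium.

## A Omitted Details from Sections 3 and 4

The distributions are given as explicit lists of rational values and probabilities.

**Computing the Bets in Theorem 1:** Section 3.3 treats polynomially many products of indicators. For each one, apply the construction of Lemma 3.3 with the choice of $l$ that gives the smallest bound. This defines $w$, and expresses $R-w$ as a linear combination of polynomially many terms of two kinds.

The first kind comes from replacing a factor $Y_j$ by $1-Y_j$. It is a product of indicators that omits buyer $j$, and we assign it to $h_j$.

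The second kind comes from Lemma 3.1 and has the form

$$X_i(t)\Big(g_i(t)-c\prod_{j\ne i}X_j(t)\Big).$$

In a $k$-unit auction, $g_i(t)$ is the indicator that fewer than $k$ other buyers have arrived. So the bracket is a combination of the elementary symmetric polynomials $e_d(X_{-i})$ with $d\le n-2$. Its coefficients are finite differences of this indicator at zero, and have $O(n)$ bits. We use the identity

$$e_d(X_{-i})=\frac1{n-1-d}\sum_{l\ne i}e_d(X_{-\{i,l\}})$$

and assign the $l$-th summand to $h_l$.

Each $h_l$ can now be evaluated in polynomial time. By independence, its mean is obtained by replacing each indicator with its mean.

**Choosing the Parameters in Theorem 2:** Enumerate the pair $(a,b)$ and the two defaults. Then assign the other buyers to $A$ or $B$ by the method of conditional expectations. By (2), it suffices to compute $\mathbf E\min\{k_A,N_A\}$ at each step $t$ when some buyers have been assigned and the rest are placed by coins. Side $B$ is handled in the same way.

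Sum over the identity and arrival step, or non-arrival, of the buyer ranked $k$-th under $v'$. With these fixed, the buyers contribute independently to three counts:

- the number ranked before him under $v'$;
- the number of those who lie in $A$;
- the count $N_A$.

A dynamic program over the buyers, which also records the side of the fixed buyer, gives the joint distribution of these counts. We keep the outcomes in which the first count is $k-1$. The same computation gives $\mathbf ER_A$ and $\mathbf ER_B$ for the final parameters.

## B Downward-Closed Constraints

Without the matroid assumption, the residual claimant cannot be improved by more than a constant factor in the worst case.

**Theorem 4** *There are downward-closed constraints on $n$ risk neutral buyers with IID values for which every TIE, interim IR mechanism has loss at least $(1/4-o(1))/n$.*

**Proof:** In Theorem 3(a), $\mathrm{Rev}^*\le2\,\mathbf E|S|=n$. So it suffices to find a downward-closed family with $\beta\ge(1/8-o(1))2^n$.

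Let $n$ be large, and put $G=n^{0.55}$, $\lambda=n^{0.01}$ and $K=\lfloor3n/8-G\rfloor$. A *level* is a multiple $s$ of $4$ with $|s-n/2|\le G+4$. For each level, let $\ell_s=K+s/4$. Then $1\le s-\ell_s\le2G$, and so $(s-\ell_s)/s\le n^{-0.4}$.

For each level $s$, select every set of size $\ell_s$ independently with probability $\lambda/\binom s{\ell_s}$. The feasible sets are the subsets of selected sets. We show that $r(S)$ is close to

$$f(S)=K+\lfloor|S|/4\rfloor.$$

Fix $S$ with $\big||S|-n/2\big|\le G$. At the level $s_0=4\lfloor|S|/4\rfloor$, the set $S$ has at least $\binom{s_0}{\ell_{s_0}}$ subsets of size $\ell_{s_0}=f(S)$. Hence $\Pr[r(S)<f(S)]\le e^{-\lambda}$.

Suppose instead that $r(S)\ge f(S)+x$ for an integer $x\ge1$. Then some selected set $I$ has $|I\cap S|\ge\ell_{s_0}+x$. Its level is $s=|S|+j$ for some $j\ge1$. Writing $m=|I\setminus S|$, we have

$$m+x\le\frac{s-s_0}4\le\frac{j+3}4 .$$

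So $j=4m+4x-3+y$ for some integer $y\ge0$.

For given $j$ and $m$, the expected number of such sets $I$ is at most

$$\lambda\,n^m\binom{s-j}{\ell_s-m}\Big/\binom s{\ell_s}\ \le\ \lambda\,n^{m-0.4(j-m)}\ =\ n^{-0.39-0.2m-1.6(x-1)-0.4y}.$$

For the inequality, note that the ratio of binomial coefficients is the probability that a random $\ell_s$-subset of an $s$-set contains $m$ given elements and avoids $j-m$ others. This is at most $((s-\ell_s)/s)^{j-m}$.

Summing over $m,y\ge0$ and $x\ge1$ gives $\mathbf E\max\{0,r(S)-f(S)\}=O(n^{-0.39})$.

A uniformly random $S$ has $\big||S|-n/2\big|>G$ with probability at most $2e^{-2n^{0.1}}$, and always $|r(S)-f(S)|\le n$. Combining these estimates, some outcome of the selection has $\mathbf E_S|r(S)-f(S)|=o(1)$.

Finally, $f(S)=K+|S|/4-(|S|\bmod4)/4$. The first two terms are uncorrelated with $(-1)^{|S|}$, and $|S|\bmod4$ is asymptotically uniform. Hence

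$$\mathbf E_S\big[(-1)^{|S|}f(S)\big]=-\frac14\cdot\frac{0-1+2-3}4+o(1)=\frac18+o(1).$$

Therefore $\beta2^{-n}=1/8+o(1)$. ∎
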